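# Entropy and nonparametric bias: inference for functions with ergodic Fourier coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bias of an optimally tuned kernel estimator is as large as its standard deviation, and it is commonly held that it can at best be bounded. We determine how much of it can be estimated and what should be done with the rest. We consider a periodic function observed in Gaussian white noise whose Fourier coefficients, divided by a power law $k^{-r}$ with $r>1/2$, follow a stationary ergodic process with finite variance. Neither $r$ nor the process is known, and no mixing condition is imposed. We show that the bias can be consistently estimated, in relative $L^2$ error, if and only if the process has zero Kolmogorov–Sinai entropy. Whatever the entropy, a single estimator attains the smallest possible asymptotic integrated squared error, constant included, for almost every function. Its error is asymptotically normal with mean zero and an estimable variance function, which vanishes identically only when the entropy is zero. On any set where this variance is positive, and for almost every fixed function, conventional intervals asymptotically cover exactly the nominal fraction of points. No intervals with that coverage have a smaller average relative length.

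## 1 Introduction

The amount of smoothing that is best for estimating a function leaves a bias of the same order as the standard deviation. Confidence intervals must deal with it in some way. One can smooth less, at a cost in efficiency. One can subtract an estimate of the bias, using smoothness that the original estimator left unexploited (Calonico, Cattaneo, and Farrell (2018)). Or one can widen the interval by a bound on the bias and accept conservative coverage.

Schennach (2015) showed that such a bound can be learned from the data. Her argument rests on an unusual observation. For a function with finitely many kinks, the Fourier transform divided by a power law asymptotically traces an orbit of a dynamical system, with frequency in the role of time. The visible low frequencies are therefore informative about the high frequencies that make up the bias. Her system is a rotation, and the property she uses is recurrence. She takes the bias itself to be out of reach, in view of the optimal rates of Stone (1980, 1982).

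In this paper, we allow the system to be any ergodic one with a square-integrable output, and we work in the Gaussian white noise model. This single framework contains kinks, Brownian paths and their integrals, non-Gaussian random series, and many deterministic fractal functions. We obtain three results.

First, entropy decides whether the bias can be estimated. If the system has zero entropy, the bias can be estimated with vanishing relative $L^2$ error. If it has positive entropy, an explicit positive fraction of the squared bias escapes every estimator, for almost every function.

Second, one estimator, which knows neither the system nor the power law, asymptotically matches the integrated squared error of the best estimator that knows both.

Third, what this estimator cannot remove is asymptotically Gaussian with mean zero, however dependent and non-Gaussian the coefficients are. It can therefore be counted as variance. We construct a standard error $\hat s(x)$ such that

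$$\hat{\mathcal C}(x)=\left[\hat f(x)-z_{\alpha/2}\hat s(x),\ \hat f(x)+z_{\alpha/2}\hat s(x)\right] \tag{1}$$

has asymptotically exact coverage and optimal length on the set where the limiting variance is positive. For a fixed function, outside a null set, coverage means the fraction of points covered in any given subset. When the function is regarded as random, it also means the probability of covering $f(x)$ given the data, at all but a vanishing fraction of these points. We do not claim coverage at a prescribed point for a prescribed function.

As an illustration, consider

$$\sum_{k\ge1}k^{-r}\cos 2\pi(kx+k^2\omega)\qquad\text{and}\qquad\sum_{k\ge1}k^{-r}\cos 2\pi(kx+2^k\omega),$$

with $\omega$ unknown. Their Fourier coefficients have the same moduli. Every kernel estimator has the same mean integrated squared error at both, and any bias bound built from the moduli treats them alike. Yet the bias can be consistently estimated for the first at every irrational $\omega$, while for the second any estimator fails at almost every $\omega$. The entropies are $0$ and $\ln 2$.

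Section 2 derives the oracle limits, then the feasible estimator, then the confidence intervals. Section 3 compares them with earlier work. Sections 4 and 5 contain extensions and examples, and proofs are collected in the Appendix.

## 2 Main results

### 2.1 Notation and definitions

Let $e_k(x)=e^{2\pi\mathrm ikx}$ and $f=2\operatorname{Re}\sum_{k\ge1}\theta_ke_k\in L^2[0,1]$. The constant term can be estimated at the parametric rate and is set to zero. We observe

$$y_k=\theta_k+n^{-1/2}z_k,\qquad k\ge1,$$

where the $z_k$ are independent standard complex normal variables, with $E|z_k|^2=1$. "The data" include any auxiliary randomization. We write $\|\cdot\|$ for the $L^2$ norm, $|B|$ for Lebesgue measure and $\Phi$ for the standard normal distribution function, and we set $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$.

Throughout, $r>1/2$, and $\mu$ is the law of a complex stationary ergodic process $a=(a_k)_{k\in\mathbb Z}$ with $0<\sigma^2=E|a_0|^2<\infty$. We put

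$$N=n^{1/(2r)},\qquad \delta_n=(N/n)^{1/2}=n^{-(2r-1)/(4r)}.$$

Signal and noise are comparable at frequency $N$, and $\delta_n$ is the usual optimal rate for smoothness $r-1/2$.

**Definition 1** *A sequence $(\xi_k)_{k\ge1}$ is typical for a stationary process if $T^{-1}\sum_{k\le T}g(\xi_{k+1},\dots,\xi_{k+m})$ converges to the corresponding expectation, for every $m$ and every continuous $g$ of at most quadratic growth.*

**Assumption 1** *The sequence $(k^r\theta_k)$ is typical for $\mu$.*

This is a condition on one fixed function. For lower bounds and distributional results we use a stronger version.

**Assumption 2** *$\theta_k=k^{-r}(a_k+\gamma_k)$, where $a$ is drawn from $\mu$ independently of the noise, and $\gamma$ is a nonrandom sequence with $T^{-1}\sum_{k\le T}|\gamma_k|^2\to0$.*

By Birkhoff's theorem, almost every such $f$ satisfies Assumption 1. The symbols $o_p$ and $\to_p$ always refer to the distribution of the data **with $f$ held fixed**.

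**Definition 2** *A quantizer is a measurable map $q:\mathbb C\to\mathbb C$ with finitely many values. With $q_k=q(a_k)$ and $H$ denoting Shannon entropy, the Kolmogorov–Sinai entropy of $\mu$ is*

$$H_\mu=\sup_q\lim_{m\to\infty}m^{-1}H(q_1,\dots,q_m)\in[0,\infty].$$

### 2.2 "Oracle" limits

Let

$$M(s)=E\left|a_0-E\left[a_0\mid \sqrt s\,a_k+z_k,\ k\in\mathbb Z\right]\right|^2$$

be the error in recovering one coefficient at signal-to-noise ratio $s$. It is nonincreasing and at most $\min(\sigma^2,1/s)$.

Near frequency $uN$, the rescaled data $\sqrt n\,y_k$ resemble the stationary sequence $Y^u_k=u^{-r}a_k+z_k$. An oracle who knows $\mu$ and sees all of $Y^u$ makes the errors

$$\varepsilon_k(u)=u^{-r}\left(E[a_k\mid Y^u]-a_k\right).$$

We define the variance function $v$ through its Fourier coefficients:

$$\int_0^1v(x)\overline{e_j(x)}\,dx=2\int_0^\infty E\left[\varepsilon_j(u)\overline{\varepsilon_0(u)}\right]du,\qquad j\in\mathbb Z. \tag{2}$$

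Lemma 6 in the Appendix shows that a nonnegative integrable $v$ with this property exists. We write $\mathcal V=\{x:v(x)>0\}$ and

$$C^*=\int_0^1v(x)\,dx=\frac1r\int_0^\infty s^{-1/(2r)}M(s)\,ds<\infty.$$

**Lemma 1** *$H_\mu=\int_0^\infty M(s)\,ds$. Hence $C^*=0$ if and only if $H_\mu=0$, and*

$$C^*\le\frac{2}{2r-1}\,\sigma^{1/r}H_\mu^{1-1/(2r)}.$$

**Theorem 1** *Let Assumption 2 hold, and let $\tilde f$ be any sequence of estimators, possibly depending on $r$, $\mu$ and $\gamma$. For almost every $f$,*

$$\delta_n^{-2}\|\tilde f-f\|^2\ge C^*-o_p(1).$$

The exceptional null set must depend on the estimator, since an estimator may simply guess one function.

### 2.3 Feasible estimation of the function and of the bias

Let $L=\lceil\ln n\rceil$, with $n\ge8$. Split the sample into independent parts $y^{(1)},y^{(2)},y^{(3)}$ of sizes $n_1=n-2n/L$ and $n_2=n_3=n/L$, so that $y=\sum_j(n_j/n)y^{(j)}$. If only $y$ is recorded, the parts can be generated by adding simulated Gaussian noise.

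A *filter* is a compactly supported continuous function $G:(0,\infty)\times\mathbb C^{2m+1}\to\mathbb C$, for some $m$, that is piecewise multilinear on a dyadic grid and has rational values at the nodes. Fix an enumeration of all filters. For each of the first $n$ filters and each integer $1\le N'\le n$, form the candidate

$$\tilde\theta_k=y_k^{(1)}1\{k\le N'\}+n^{-1/2}G\left(k/N',\sqrt n\,y^{(1)}_{k-m},\dots,\sqrt n\,y^{(1)}_{k+m}\right), \tag{3}$$

with zeros substituted at nonpositive indices. Let $\hat f$ be the function given by the candidate that minimizes the validation score

$$\sum_k\left(|\tilde\theta_k|^2-2\operatorname{Re}\tilde\theta_k\overline{y_k^{(2)}}\right).$$

A kernel estimator multiplies each coefficient by a number. A candidate of the form (3) instead predicts each coefficient, nonlinearly, from itself and its neighbors.

**Theorem 2** *Under Assumption 1, $\delta_n^{-2}\|\hat f-f\|^2\le C^*+o_p(1)$.*

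Now consider a kernel estimator with coefficients $\kappa(hk)y_k$, where $\kappa$ is real, continuous, compactly supported and equal to one near the origin. Take $h=h_0/N$ for a constant $h_0>0$, which is the order that balances bias and variance. Its bias is

$$b_n=2\operatorname{Re}\sum_k(\kappa(hk)-1)\theta_ke_k.$$

Let $\hat b_n$ be the same expression computed from the coefficients of $\hat f$, and let

$$\rho=\frac{\int_0^\infty(1-\kappa(h_0u))^2u^{-2r}M(u^{-2r})\,du}{\sigma^2\int_0^\infty(1-\kappa(h_0u))^2u^{-2r}\,du}.$$

**Theorem 3** *(i) If $H_\mu=0$, then $\|\hat b_n-b_n\|/\|b_n\|\to_p0$ for every $f$ satisfying Assumption 1.*

*(ii) If $H_\mu>0$, then $\rho>0$. Under Assumption 2, for any sequence of estimators $\tilde b_n$ and almost every $f$,*

$$\frac{\|\tilde b_n-b_n\|^2}{\|b_n\|^2}\ge\rho-o_p(1),\qquad\frac{\|\hat b_n-b_n\|^2}{\|b_n\|^2}\to_p\rho.$$

### 2.4 Inference

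The standard error compares $\hat f$ with a heavily undersmoothed estimator. Let $\hat N$ be the largest power of two $T\le n$ such that $n_1\sum_{T<k\le2T}|y_k^{(1)}|^2\ge2T$, or $1$ if there is none. Put

$$\bar N=\lfloor\hat N^{3/2}\rfloor,\qquad\check f=2\operatorname{Re}\sum_{k\le\bar N}y_k^{(3)}e_k.$$

Divide $[0,1]$ into $L$ equal cells, and let the operator $A$ replace a function by its average on each cell. Define

$$\hat s^2=\max\left\{A\left[(\check f-\hat f)^2\right]-\frac{2\bar N}{n_3},\,0\right\}+\frac{\hat N}{nL},\qquad t_n=\frac{\hat f-f}{\hat s}.$$

Neither $\hat f$ nor $\hat s$ involves $r$ or $\mu$. The following is our main result.

**Theorem 4** *Let Assumption 2 hold.*

*(i) For almost every $f$, $\int_0^1|\delta_n^{-2}\hat s^2-v|\,dx\to_p0$.*

*(ii) Let $\chi_n:[0,1]\to[-1,1]$ be any sequence of measurable weight functions computed from the data. For almost every $f$ and all $t\in\mathbb R$,*

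$$\int_{\mathcal V}\chi_n(x)\left[1\{t_n(x)\le t\}-\Phi(t)\right]dx\to_p0.$$

Because the weights are arbitrary, no inspection of the data can locate a non-negligible part of $\mathcal V$ on which the $t$-statistic fails to be standard normal. This gives optimality as well as validity.

**Corollary 1** *Let Assumption 2 hold.*

*(a) For almost every $f$ and every Borel set $B\subset\mathcal V$,*

$$|\{x\in B:f(x)\in\hat{\mathcal C}(x)\}|\to_p(1-\alpha)|B|.$$

*(b) Fix $B\subset\mathcal V$ with $|B|>0$, and let $\tilde{\mathcal C}(x)$ be any competing intervals, possibly depending on $r$, $\mu$ and $\gamma$. For almost every $f$, if they cover a fraction at least $1-\alpha-o_p(1)$ of $B$, then*

$$\frac1{|B|}\int_B\frac{|\tilde{\mathcal C}(x)|}{|\hat{\mathcal C}(x)|}\,dx\ge1-o_p(1).$$

*(c) Under the joint law of $f$ and the data,*

$$E\int_{\mathcal V}\left|P\left[f(x)\in\hat{\mathcal C}(x)\mid\text{data}\right]-(1-\alpha)\right|dx\to0.$$

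*(d) Widen (1) on each side by $\epsilon(\hat N/n)^{1/2}$, for any fixed $\epsilon>0$. For almost every $f$, the resulting intervals cover a fraction at least $1-\alpha-o_p(1)$ of every Borel subset of $[0,1]$ of positive measure.*

Theorem 4 can be understood as follows. Imagine that, after the data are seen, quantized values of the true coefficients are disclosed one at a time in order of frequency. Each disclosure revises our estimate of $f(x)$, and the revisions form a martingale.

Normality could fail if one disclosure changed the estimates of very many later coefficients, and we have no mixing condition to prevent this. However, the distant past carries a vanishing amount of information per coefficient. Such information is worth no more than an arbitrarily small increase in the signal-to-noise ratio. At almost every ratio it is therefore worth nothing, because the monotone function $M$ is almost everywhere continuous. Long-range structure is thus absorbed into $\hat f$, and what remains is a sum of many small revisions.

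When the entropy is zero, $\mathcal V$ is a null set. A larger critical value then gives valid intervals whose average length is $o_p(\delta_n)$.

**Theorem 5** *Under Assumption 1, $\delta_n^{-2}\|\hat s\|^2\le C^*+o_p(1)$, and the intervals $\hat f(x)\pm\alpha^{-1/2}\hat s(x)$ cover a fraction at least $1-\alpha-o_p(1)$ of every subinterval of $[0,1]$.*

## 3 Discussion

Theorem 3(i) does not conflict with Stone's bounds. These concern the worst case over a ball of functions, while our statements concern fixed functions (see Brown, Low, and Zhao (1997) for the distinction). Theorems 1 and 3(ii) supply the corresponding obstruction at fixed functions and identify it as positive entropy. For the same reason, there is no conflict with the impossibility of uniformly valid adaptive intervals (Low (1997)). We claim no uniformity in $\mu$. Nor do we claim that searching an enumeration of filters is practical at moderate sample sizes.

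Schennach (2015) obtains conservative coverage at each fixed point, with length of order $n^{-(r-1)/(2r-1)}$, for functions with finitely many kinks. Our intervals are polynomially shorter and allow any ergodic system, but for fixed $f$ their coverage is of the averaged kind. Neither guarantee implies the other. The same holds for bands under self-similarity (Giné and Nickl (2010), Armstrong (2021)), which cover all points simultaneously.

Averaged coverage goes back to Wahba (1983) and Nychka (1988). Nychka explained the behavior of spline intervals by treating the bias at a random point as an additional, roughly normal, error. Hall and Horowitz (2013) and Cai, Low, and Ma (2014) construct bands that are valid at most points. Armstrong, Kolesár, and Plagborg-Møller (2022) enlarge the critical values of linear shrinkage estimators because the bias need not be normal. Theorem 4 shows that, in our model, efficient nonlinear estimation produces normality by itself.

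Adaptation with exact constants is known for linear oracles (Efroimovich and Pinsker (1984)) and for oracles that treat each coefficient separately (Zhang (2005)). Learning a sliding-window rule for an unknown stationary source is the idea of universal denoising (Weissman, Ordentlich, Seroussi, Verdú, and Weinberger (2005), Sivaramakrishnan and Weissman (2008)), and Theorem 2 applies that idea across frequencies. The recovery of zero-entropy signals from independent noise originates with Furstenberg (1967). Lemma 1 follows readily from the identity of Guo, Shamai, and Verdú (2005). Our main contributions are the lower bounds at almost every function and the distribution theory.

The closest limit theorems are those of Peligrad and Wu (2010) and Cohen and Conze (2013). They establish normality of Fourier sums at almost every frequency for stationary sequences without a deterministic component. Salem and Zygmund (1954) prove normality across $x$ for almost every realization of independent signs. Theorem 4 requires no such condition on $\mu$, and it holds conditionally on nonstationary noisy data. Its proof borrows martingale approximation from Gordin (1969), a product device from Salem and Zygmund, and likelihood-ratio comparisons from Algoet and Cover (1988). The use of a weak additional observation to remove long-range dependence appears in Montanari (2008).

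## 4 Extensions

The results carry over to regression when $r>1$. Suppose that $f(j/n)$, $j=1,\dots,n$, is observed with independent standard normal errors. The discrete Fourier coefficients of the data have the form of $y_k$ for $k<n/2$, with $\theta_k$ replaced by $\sum_l\theta_{k+ln}$, where $\theta_{-k}=\bar\theta_k$. Assumption 1 gives $\sum_{T<k\le2T}|\theta_k|^2=O(T^{1-2r})$. By the Cauchy–Schwarz inequality, the aliased and omitted coefficients together have $\ell^2$ norm at most

$$C\sum_{j\ge0}2^{j/2}(2^jn)^{1/2-r}=o(n^{-1/2}).$$

After missing coordinates are filled with pure noise, the two data distributions therefore merge in total variation at each such $f$.

Densities can be treated through the theorem of Nussbaum (1996). On any Hölder ball of exponent above $1/2$, with densities bounded away from zero, an i.i.d. sample from $p$ is asymptotically equivalent to observing $2\sqrt p$ in white noise. Suppose that $p$ is strictly positive and that the nonconstant part of $2\sqrt p$ satisfies our assumptions with $r>3/2$. Then $p$ lies in such a ball. Letting the ball grow slowly gives randomizations in both directions that are accurate at each such $p$. Theorems 1–3 and 5 and Corollary 1(a) therefore transfer, with $2\sqrt p$ as the target.

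In this case the constant term may depend on $a$. It is handled by giving its rescaled observation the law $N(0,1+n)$ in the comparison model of Lemma 5, which adds only $O(\ln n)$ to the log-likelihood ratio there.

## 5 Examples

**Kinks.** Let $r$ be an integer and let $f$ be periodic. Suppose that $f^{(r-1)}$ is absolutely continuous apart from a finite nonempty set of jumps at points $x_j$, and that lower derivatives are absolutely continuous. Integration by parts gives

$$k^r\theta_k=\sum_jA_je_k(-x_j)+o(1).$$

For every configuration of jumps, this sequence is typical for a rotation of a compact group, which has zero entropy. Hence, in the periodic version of Schennach's class, the bias itself is estimable in $L^2$. In this example the gain comes from spatial sparsity, which wavelet methods also exploit.

**The two series of the Introduction.** For irrational $\omega$, Weyl's theorem shows that $e^{2\pi\mathrm ik^2\omega}$ is typical for the process $e^{2\pi\mathrm i(k^2\omega+kU_1+U_2)}$, where $U_1,U_2$ are independent and uniform. This ergodic skew rotation has zero entropy, although its terms are uncorrelated. For uniform $\omega$, the sequence $e^{2\pi\mathrm i2^k\omega}$ is also stationary, ergodic and uncorrelated, but has entropy $\ln2$. Second moments therefore cannot tell whether the bias is estimable.

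**Independent coefficients.** If the $a_k$ are i.i.d. and nondegenerate, the $\varepsilon_k(u)$ are independent and centered, so $v\equiv C^*>0$. Complex normal $a_k$ correspond to periodic Brownian motion and its integrals, and give

$$C^*=\frac{\pi\sigma^{1/r}}{r\sin(\pi/(2r))}.$$

**An arbitrary system with a small independent component.** Let $a=a'+a''$, where $a'$ is stationary, ergodic and square-integrable, and $a''$ is an independent sequence as in the previous example. Disclosing $a'$ can only reduce the error in estimating any finite linear combination of the coefficients. By (2), $v$ is therefore at least the constant $C^*$ of $a''$ almost everywhere. The intervals (1) are then exact and optimal on all of $[0,1]$, in the sense of Corollary 1.

## 6 Conclusion

When rescaled Fourier coefficients follow an ergodic system with finite variance, nonparametric bias separates into a part that can be estimated and a part that can be counted as variance. The second part is negligible exactly when the entropy is zero. If coverage is measured across points, efficient estimation and exact inference are compatible wherever the limiting variance is positive.

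## References

Algoet, P. H., and T. M. Cover (1988): "A Sandwich Proof of the Shannon–McMillan–Breiman Theorem," *Annals of Probability*, 16, 899–909.

Armstrong, T. B. (2021): "Adaptation Bounds for Confidence Bands under Self-Similarity," *Bernoulli*, 27; arXiv:1810.09762.

Armstrong, T. B., M. Kolesár, and M. Plagborg-Møller (2022): "Robust Empirical Bayes Confidence Intervals," *Econometrica*, 90, 2567–2602.

Brown, L. D., M. G. Low, and L. H. Zhao (1997): "Superefficiency in Nonparametric Function Estimation," *Annals of Statistics*, 25, 2607–2625.

Cai, T. T., M. Low, and Z. Ma (2014): "Adaptive Confidence Bands for Nonparametric Regression Functions," *Journal of the American Statistical Association*, 109, 1054–1070.

Calonico, S., M. D. Cattaneo, and M. H. Farrell (2018): "On the Effect of Bias Estimation on Coverage Accuracy in Nonparametric Inference," *Journal of the American Statistical Association*, 113, 767–779.

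Cohen, G., and J.-P. Conze (2013): "The CLT for Rotated Ergodic Sums and Related Processes," *Discrete and Continuous Dynamical Systems*, 33, 3981–4002.

Efroimovich, S. Y., and M. S. Pinsker (1984): "A Learning Algorithm for Nonparametric Filtering," *Automation and Remote Control*, 45.

Furstenberg, H. (1967): "Disjointness in Ergodic Theory, Minimal Sets, and a Problem in Diophantine Approximation," *Mathematical Systems Theory*, 1, 1–49.

Giné, E., and R. Nickl (2010): "Confidence Bands in Density Estimation," *Annals of Statistics*, 38, 1122–1170.

Gordin, M. I. (1969): "The Central Limit Theorem for Stationary Processes," *Soviet Mathematics Doklady*, 10, 1174–1176.

Guo, D., S. Shamai, and S. Verdú (2005): "Mutual Information and Minimum Mean-Square Error in Gaussian Channels," *IEEE Transactions on Information Theory*, 51, 1261–1282.

Hall, P., and J. Horowitz (2013): "A Simple Bootstrap Method for Constructing Nonparametric Confidence Bands for Functions," *Annals of Statistics*, 41, 1892–1921.

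Low, M. G. (1997): "On Nonparametric Confidence Intervals," *Annals of Statistics*, 25, 2547–2554.

Montanari, A. (2008): "Estimating Random Variables from Random Sparse Observations," *European Transactions on Telecommunications*, 19, 385–403.

Nussbaum, M. (1996): "Asymptotic Equivalence of Density Estimation and Gaussian White Noise," *Annals of Statistics*, 24, 2399–2430.

Nychka, D. (1988): "Bayesian Confidence Intervals for Smoothing Splines," *Journal of the American Statistical Association*, 83, 1134–1143.

Peligrad, M., and W. B. Wu (2010): "Central Limit Theorem for Fourier Transforms of Stationary Processes," *Annals of Probability*, 38, 2009–2022.

Salem, R., and A. Zygmund (1954): "Some Properties of Trigonometric Series Whose Terms Have Random Signs," *Acta Mathematica*, 91, 245–301.

Schennach, S. M. (2015): "A Bias Bound Approach to Nonparametric Inference," cemmap Working Paper CWP71/15. Revised version in *Review of Economic Studies*, 87 (2020), 2439–2472.

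Sivaramakrishnan, K., and T. Weissman (2008): "Universal Denoising of Discrete-Time Continuous-Amplitude Signals," *IEEE Transactions on Information Theory*, 54, 5632–5660.

Stone, C. J. (1980): "Optimal Rates of Convergence for Nonparametric Estimators," *Annals of Statistics*, 8, 1348–1360.

Stone, C. J. (1982): "Optimal Global Rates of Convergence for Nonparametric Regression," *Annals of Statistics*, 10, 1040–1053.

Wahba, G. (1983): "Bayesian 'Confidence Intervals' for the Cross-Validated Smoothing Spline," *Journal of the Royal Statistical Society B*, 45, 133–150.

Weissman, T., E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger (2005): "Universal Discrete Denoising: Known Channel," *IEEE Transactions on Information Theory*, 51, 5–28.

Zhang, C.-H. (2005): "General Empirical Bayes Wavelet Methods and Exactly Adaptive Minimax Estimation," *Annals of Statistics*, 33, 54–100.

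## A Proofs

We write $a_1^m=(a_1,\dots,a_m)$ and let $I$ denote mutual information. We use two published results.

The first is the identity of Guo, Shamai, and Verdú (2005), applied conditionally. If $\xi$ is a square-integrable random vector in $\mathbb C^m$, $\mathcal A$ is a $\sigma$-field, and $z'$ is standard complex normal and independent of both, then

$$I(\xi;\sqrt t\,\xi+z'\mid\mathcal A)=\int_0^tE\left|\xi-E[\xi\mid\mathcal A,\sqrt s\,\xi+z']\right|^2ds. \tag{4}$$

The second is the Shannon–McMillan–Breiman theorem (see Algoet and Cover (1988)). For a finite-valued stationary ergodic process, $-T^{-1}\ln P(q_1^T)\to\lim_m m^{-1}H(q_1^m)$ almost surely.

Every quantizer $q$ has refinements $q'$, meaning that $q$ is a function of $q'$, with $E|a_0-q_0'|^2$ arbitrarily small.

**Proof of Lemma 1.** The mean squared error per coordinate in estimating $a_1^m$ from $\sqrt s\,a_1^m+z_1^m$ lies between $M(s)$ and $\sigma^2$. It tends to $M(s)$ by stationarity and martingale convergence. By (4),

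$$I_m(t):=m^{-1}I(a_1^m;\sqrt t\,a_1^m+z_1^m)\to\int_0^tM(s)\,ds.$$

For any quantizer, the chain rule and (4) give

$$m^{-1}H(q_1^m)-H(q_1\mid\sqrt t\,a_1+z_1)\le I_m(t)\le m^{-1}H(q_1^m)+tE|a_0-q_0|^2.$$

Letting $m\to\infty$ and refining $q$ in the upper bound gives $\int_0^tM\le H_\mu$. The conditional entropy in the lower bound tends to zero as $t\to\infty$, by Lusin's theorem and Fano's inequality. Hence $\int_0^\infty M=H_\mu$.

Among functions with values in $[0,\sigma^2]$ and integral $H_\mu$, the integral against $s^{-1/(2r)}$ is largest for $\sigma^21\{s\le H_\mu/\sigma^2\}$. This gives the stated bound. ■

**Conventions.** We use the same noise sequence $z$ for every $n$, which does not change the distribution of the data at any given $n$. All auxiliary randomizations, including the differences $y^{(j)}-y$, are independent of $(a,z)$. "Almost surely" refers to all these variables jointly. By Fubini's theorem, almost sure convergence implies convergence in probability for almost every fixed $f$.

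Put $w_k=(k/N)^{-r}$ and $Y_k=w_ka_k+z_k$, so that $\sqrt n\,y_k=Y_k+w_k\gamma_k$.

Under Assumption 2, $(a,z)$ is ergodic. It is therefore almost surely typical, jointly with any given finite collection of quantized versions of $a$.

Under Assumption 1 alone, we take $k^r\theta_k$ as the realized value of $a_k$ and set $\gamma=0$. The realized pair is again almost surely typical for the stationary process $(a,z)$. Indeed, the strong law for bounded finitely dependent variables handles bounded test functions, and the second moments converge separately.

For a sequence $\xi$, let

$$|\xi|_N^2=N^{-1}\sum_{k\ge1}|\xi_k|^2,\qquad S\xi=2N^{-1/2}\operatorname{Re}\sum_{k\ge1}\xi_ke_k,$$

so that $\|S\xi\|^2=2|\xi|_N^2$. Let $\mathcal H=L^2(du\otimes P)$ be the space of functions of $u>0$ and the stationary pair $(a,z)$. The shift $\tau$ acts unitarily on it. The element $\varepsilon=\varepsilon_0(u)$ satisfies $2\|\varepsilon\|_{\mathcal H}^2=C^*$.

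**Lemma 2** *Let $(\xi_k)$ be typical for a stationary process. Let $g(u,\xi_{-m}^m)$ be continuous, except at finitely many values of $u$, with*

$$|g|\le C\min(1,u^{-2r})(1+|\xi_{-m}^m|^2).$$

*Then $N^{-1}\sum_{k>m}g(k/N,\xi_{k-m}^{k+m})\to\int_0^\infty Eg\,du$.*

**Proof.** By differencing, typicality gives convergence of averages over every range $u_1N<k\le u_2N$. Hence the measures putting mass $1/N$ at $(k/N,\xi_{k-m}^{k+m})$, restricted to $u\le U$, converge weakly and with second moments to the product measure. The discontinuities of $g$ are null for that measure. Summing over dyadic ranges shows that the terms with $k>UN$ contribute $O(U^{1-2r})$, uniformly in $N$. ■

A *local function* is a bounded function $\Lambda(u,(Y^u)_{-m}^m,q_{-m}^m)$ that is Lipschitz in $(u,Y^u)$ for $u$ in some interval $(0,U]$ and vanishes for $u>U$. It is *predictable* if it does not involve $q_0,\dots,q_m$. Its *sample version* is

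$$\Lambda_k=\Lambda(k/N,Y_{k-m}^{k+m},q_{k-m}^{k+m}),$$

with fixed values substituted at nonpositive indices.

Suppose the arguments $(k/N,Y)$ are perturbed by amounts that vanish in mean square on every range $\epsilon N\le k\le N/\epsilon$. By boundedness and the Lipschitz property, the sample version changes by $o(1)$ in $|\cdot|_N$. Replacing $w_{k+i}$ by $w_k$, for bounded $i$, is such a perturbation. Lemma 2 thus shows that inner products of sample versions, and of their fixed shifts, converge to the corresponding inner products in $\mathcal H$.

For a filter $G$, define

$$\varepsilon^G=z_01\{u\le1\}-u^{-r}a_01\{u>1\}+G(u,(Y^u)_{-m}^m),$$

$$E_k^G=z_k1\{k\le N\}-w_ka_k1\{k>N\}+G_k.$$

By Lemma 2, the convergence of inner products extends to the pair $E^G$, $\varepsilon^G$, and to their products with bounded continuous functions of $u$. Let $\hat f^G$ be the candidate (3) with $N'=\lfloor N\rfloor$.

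**Lemma 3** *For every $\eta>0$ there is a filter $G$ with $\|\varepsilon^G-\varepsilon\|_{\mathcal H}\le\eta$. Moreover, for each filter,*

$$\|\delta_n^{-1}(\hat f^G-f)-SE^G\|=o_p(1).$$

**Proof.** We have $\varepsilon^G-\varepsilon=G-G^*$, where $G^*=-E[z_0\mid Y^u]$ for $u\le1$ and $G^*=u^{-r}E[a_0\mid Y^u]$ for $u>1$. Since $r>1/2$, $G^*\in\mathcal H$. By martingale convergence, it can be approximated by functions of $u$ and finitely many $Y_k^u$. Filters are dense among the latter.

For the second claim, $\zeta_k=\sqrt n(y_k^{(1)}-y_k)$ has variance $n/n_1-1\to0$. The sequence $\sqrt n(\tilde\theta_k-\theta_k)-E_k^G$ consists of $\zeta_k1\{k\le N\}$, of $-w_k\gamma_k1\{k>N\}$, and of the effect of a vanishing perturbation of the arguments of $G$. Each is $o_p(1)$ in $|\cdot|_N$, the second by summation over dyadic ranges. ■

**Proof of Theorem 2.** Take $G$ from Lemma 3. For large $n$, $\hat f^G$ is among the candidates. Comparing validation scores gives

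$$\|\hat f-f\|^2\le\|\hat f^G-f\|^2+2n_2^{-1/2}R\,\|\hat f-\hat f^G\|.$$

Here, given $y^{(1)}$, $R$ is the largest absolute value of at most $n^2$ standard normal variables, so $R=O_p(\sqrt{\ln n})$. Bounding the last norm by $\|\hat f-f\|+\|\hat f^G-f\|$ yields

$$\|\hat f-f\|\le\|\hat f^G-f\|+O_p(n^{-1/2}\ln n).$$

The remainder is $o_p(\delta_n)$. By Lemmas 2 and 3,

$$\delta_n^{-1}\|\hat f^G-f\|\to_p\sqrt2\,\|\varepsilon^G\|_{\mathcal H}\le\sqrt{C^*}+\sqrt2\,\eta,$$

and $\eta$ is arbitrary. ■

Assumption 2 is in force in Lemmas 4–7. For a quantizer $q$, let $\mathcal F_j$ be generated by $u$, the whole sequence $Y^u$, and $q_{\le j}$. The next lemma says that the distant past adds nothing to the noisy observations.

**Lemma 4** *For all but countably many $u$, $E[a_0\mid Y^u,q_{\le-\ell}]\to E[a_0\mid Y^u]$ in $L^2$ as $\ell\to\infty$.*

**Proof.** Let $s=u^{-2r}$ be a continuity point of $M$. The errors

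$$R_\ell=E\left|a_0-E[a_0\mid Y^u,q_{\le-\ell}]\right|^2$$

increase to a limit $R_\infty\le M(s)$. By orthogonality, it suffices to prove $R_\infty\ge M(s)$.

Introduce an additional observation $Y'=\sqrt t\,a_1^m+z'$ with independent noise. The pair $(Y^u,Y')$ is less informative than observing the entire sequence at ratio $s+t$. Hence (4) gives

$$I(a_1^m;Y'\mid Y^u)\ge mtM(s+t),\qquad I(a_1^m;Y'\mid Y^u,q_{\le0})\le mtR_\infty.$$

Since $Y'$ depends on everything else only through $a_1^m$, the difference of the two informations is $I(q_{\le0};Y'\mid Y^u)$. For a refinement $q'$ of $q$, this is at most

$$I(q'_{\le0};(q')_1^m\mid Y^u)+I(a_1^m;Y'\mid Y^u,(q')_1^m).$$

By (4), the second term is at most $mtE|a_0-q_0'|^2$. Because the $\sigma$-field of $Y^u$ is shift-invariant, the first equals

$$\sum_{k=0}^{m-1}\left[H(q_0'\mid Y^u,q'_{-k},\dots,q'_{-1})-H(q_0'\mid Y^u,q'_{<0})\right]=o(m).$$

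Dividing by $mt$ and letting $m\to\infty$ gives $M(s+t)-R_\infty\le E|a_0-q_0'|^2$. Refine $q'$ and let $t\downarrow0$. ■

We next connect the stationary model to the actual experiment. Fix $q$ and $U$, put $J=\lfloor UN\rfloor$, and let $\mathcal G_j$ be generated by the data and $q_1^j$. For each value $c$ of $q$, let

$$P_j(c)=P[q_j=c\mid\mathcal G_{j-1}],\qquad p(c)=P[q_0=c\mid\mathcal F_{-1}].$$

The data enter $P_j$ only through $Y$.

**Lemma 5** *For every $\eta>0$ there are predictable local functions $\tilde p(c)$ such that $\sum_c\|\tilde p(c)-p(c)1\{u\le U\}\|_{\mathcal H}^2\le\eta$ and, almost surely,*

$$\limsup_n N^{-1}\sum_{j\le J}\sum_c|P_j(c)-\tilde p_j(c)|^2\le4\eta.$$

**Proof.** We use the following consequence of Markov's inequality and the Borel–Cantelli lemma:

$$\Xi_n\ge0,\ E\Xi_n\le1\quad\Longrightarrow\quad\ln\Xi_n\le2\ln n\text{ eventually, almost surely.} \tag{5}$$

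*Step 1.* Let $H(u)=H(q_0\mid Y^u,q_{<0})$. We claim that, almost surely,

$$\limsup_nN^{-1}\ln P(q_1^J\mid Y)\le-\int_0^UH(u)\,du. \tag{6}$$

Fix $\epsilon<\min(U,1/U)$, a refinement $q'$ and an integer $m$. Put $T=\lfloor N/\epsilon\rfloor$. Cut $\{1,\dots,T\}$ into consecutive blocks of length $m$, using one of the $m$ possible offsets. The two end blocks may be shorter.

Define a comparison law $Q$ for $\mathbf q'=(q')_1^T$ and $Y$. The blocks of $\mathbf q'$ are independent and have their true marginal laws. Given $\mathbf q'$, the $Y_k$ are independent complex normal variables with:

- mean $0$ and variance $1+w_k^2$, in blocks that meet $[1,\epsilon N]$;
- mean $w_jq_k'$ and variance $1$, in any other block, where $j$ is its first index;
- mean $0$ and variance $1$, for $k>T$.

Densities of $Y$ are taken with respect to the law of pure noise. They exist and are positive because $\sum_kw_k^2|a_k|^2<\infty$ almost surely. Consider

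$$\Xi_n=\frac{P(q_1^J\mid Y)}{Q(q_1^J\mid Y)}\cdot\frac{Q(\mathbf q')}{P(\mathbf q')}\cdot\frac{Q(Y\mid\mathbf q')}{P(Y\mid a)}.$$

Integrating first over $Y$ given $a$, and then over $a$, gives

$$E\Xi_n\le E_Q\left[P(q_1^J\mid Y)/Q(q_1^J\mid Y)\right]\le1.$$

By (5), eventually

$$\ln P(q_1^J\mid Y)\le\ln Q(q_1^J\mid Y)+\ln\frac{P(\mathbf q')}{Q(\mathbf q')}+\ln\frac{P(Y\mid a)}{Q(Y\mid\mathbf q')}+2\ln n. \tag{7}$$

We average (7) over the $m$ offsets, divide by $N$, and bound the first three terms on the right.

The first term is a sum over blocks of nonpositive terms. Discard the blocks not contained in $(\epsilon N,J]$. A remaining block $B$ starting at $j$ contributes $g(j/N,q_B,Y_B)$, where $g$ is the logarithm of a conditional probability under a finite Gaussian mixture. This function is continuous, and it is Lipschitz in $Y_B$. By Lemma 2, the upper limit is at most $m^{-1}\int_\epsilon^UEg\,du$. Cross-entropy dominates entropy, so

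$$-Eg\ge H(q_1^m\mid(Y^u)_1^m)\ge H(q_1^m\mid Y^u,q_{\le0})=mH(u).$$

The first term thus has upper limit at most $-\int_\epsilon^UH(u)\,du$.

By the Shannon–McMillan–Breiman and Birkhoff theorems, the second term converges to

$$\epsilon^{-1}\left[m^{-1}H((q')_1^m)-\lim_ll^{-1}H((q')_1^l)\right].$$

In the third term, an index in a low-frequency block contributes

$$\ln(1+w_k^2)+\frac{|Y_k|^2}{1+w_k^2}-|z_k|^2\le\ln(1+w_k^2)+|a_k|^2,$$

by the Cauchy–Schwarz inequality. The other indices contribute $\sum_k(|\Delta_k|^2+2\operatorname{Re}\Delta_k\bar z_k)$, where $\Delta_k$ is $w_ka_k$ minus the mean under $Q$. Given $a$, the cross term is normal with variance $O(N)$, so it is $o(N)$ almost surely. The third term therefore has upper limit at most

$$\int_0^\epsilon\left[\ln(1+u^{-2r})+\sigma^2\right]du+E|a_0-q_0'|^2\int_\epsilon^{1/\epsilon}u^{-2r}du+\sigma^2\int_{1/\epsilon}^\infty u^{-2r}du.$$

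Let $m\to\infty$, then refine $q'$, and then let $\epsilon\to0$, each along a sequence. This proves (6).

*Step 2.* Mix $p$ with a small multiple of the uniform distribution. Approximate the mixture on $(0,U]$ by a predictable local probability vector $\tilde p$ with the same positive lower bound. This is possible by martingale convergence and the density of Lipschitz functions. We can thus secure both the first assertion of the lemma and

$$\int_0^UE[-\ln\tilde p(q_0)]\,du\le\int_0^UH(u)\,du+\eta.$$

Since $\prod_jP_j(q_j)=P(q_1^J\mid Y)$, Lemma 2 and (6) give

$$\limsup_nN^{-1}\sum_{j\le J}\ln\frac{P_j(q_j)}{\tilde p_j(q_j)}\le\eta. \tag{8}$$

Let $\lambda_j=\sum_c\sqrt{P_j(c)\tilde p_j(c)}$. Then

$$-\ln\lambda_j\ge1-\lambda_j\ge\tfrac18\sum_c|P_j(c)-\tilde p_j(c)|^2.$$

The product $\prod_{j\le J}\lambda_j^{-1}\sqrt{\tilde p_j(q_j)/P_j(q_j)}$ has expectation one. Applying (5) to it and using (8) proves the second assertion. ■

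**Lemma 6** *Let $\psi$ be real, bounded and continuous on $(0,\infty)$. There is an integrable $v_\psi\ge0$ satisfying (2) with $\psi\varepsilon$ in place of $\varepsilon$.*

*Let $\eta\in(0,1)$ and take $G$ from Lemma 3. There are $q$, $U$, $\ell$, a nonrandom trigonometric polynomial $V\ge0$, and uniformly bounded $(\mathcal G_j)$-martingale differences $d_{i,j}$, $0\le i<\ell$, $1\le j\le J$, such that*

$$X_j=2N^{-1/2}\operatorname{Re}\sum_{i<\ell}d_{i,j}e_{j+i},\qquad W_n=\sum_{j\le J}X_j$$

*satisfy, almost surely,*

$$\limsup_n\|S(\psi E^G)-W_n\|\le C\eta,\qquad\Big\|\sum_jX_j^2-V\Big\|\to0,\qquad\int|V-v_\psi|\le C\eta.$$

*Here $(\psi E^G)_k=\psi(k/N)E_k^G$, and $C$ does not depend on $\eta$.*

**Proof.** Make three successive choices:

1. Choose $U$ so that the part of $\psi\varepsilon$ outside $[1/U,U]$ has norm at most $\eta$, and put $\varphi(u)=-\psi(u)u^{-r}1\{1/U\le u\le U\}$.
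2. Choose $q$ with $\|\varphi\,(a_0-q_0)\|_{\mathcal H}\le\eta$.
3. By Lemma 4 and dominated convergence, choose $\ell$ with $\|\varphi\,(E[a_0\mid\mathcal F_{-\ell}]-E[a_0\mid Y^u])\|_{\mathcal H}\le\eta$.

Then $\psi\varepsilon$ is within $3\eta$ of

$$\varphi\,(q_0-E[q_0\mid\mathcal F_{-\ell}])=\sum_{i<\ell}\tau^{-i}\left\{\varphi\,(E[q_i\mid\mathcal F_0]-E[q_i\mid\mathcal F_{-1}])\right\}.$$

Since $\mathcal F_0$ is generated by $\mathcal F_{-1}$ and $q_0$, each term in braces has the form

$$D_i=\sum_c\beta^{i,c}\,(1\{q_0=c\}-p(c)),$$

with $\beta^{i,c}$ bounded and $\mathcal F_{-1}$-measurable. Replace the $\beta^{i,c}$ by sufficiently close predictable local functions, keeping the same notation. Then $D=\sum_i\tau^{-i}D_i$ satisfies $\|D-\psi\varepsilon\|_{\mathcal H}\le4\eta$. Define

$$d_{i,j}=\sum_c\beta_j^{i,c}\,(1\{q_j=c\}-P_j(c)),\qquad V(x)=2\Big\|\sum_{i<\ell}D_ie_i(x)\Big\|_{\mathcal H}^2.$$

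The $d_{i,j}$ are bounded martingale differences.

If $P_j$ and $p$ are replaced by $\tilde p_j$ and $\tilde p$, then $d_{i,j}$ becomes the sample version of a local function. By Lemma 5, the errors of both replacements can be made arbitrarily small while $\ell$ and the $\beta^{i,c}$ stay fixed. Lemma 2 therefore gives, almost surely,

$$\|S(\psi E^G)-W_n\|\to\sqrt2\,\|\psi\varepsilon^G-D\|_{\mathcal H}\le C\eta,\qquad N^{-1}\sum_jd_{i,j}\overline{d_{i',j}}\to\langle D_i,D_{i'}\rangle.$$

Writing $\Delta_j=\sum_id_{i,j}e_i$, we have

$$\sum_jX_j^2=\frac2N\sum_j|\Delta_j|^2+\frac2N\operatorname{Re}\sum_j\Delta_j^2e_{2j}.$$

The first term converges uniformly to $V$. The second has $O(N)$ nonzero Fourier coefficients, each $O(1/N)$, so its norm tends to zero.

Finally, associate with $\Lambda\in\mathcal H$ the spectral measure with Fourier coefficients $2\langle\tau^j\Lambda,\Lambda\rangle$. By the spectral theorem, the measures of $\Lambda$ and $\Lambda'$ differ in total variation by at most

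$$2\|\Lambda-\Lambda'\|_{\mathcal H}\left(\|\Lambda\|_{\mathcal H}+\|\Lambda'\|_{\mathcal H}\right).$$

Since $\tau^jD_i\perp D_{i'}$ for $j\ne0$, the measure of $D$ is $V\,dx$. The measure of $\psi\varepsilon$ is thus a limit in total variation of absolutely continuous measures. It has a density $v_\psi$, and $\int|V-v_\psi|\le C\eta$. ■

**Lemma 7** *Let $W_n$ and $V$ be as in Lemma 6, and let $\mathcal N$ be a standard normal variable. Let $\Gamma_n\in L^2$ and $\chi_n$, with $|\chi_n|\le1$, be computed from the data. Almost surely:*

*(a) $\int\Gamma_nW_n=o(1)\|\Gamma_n\|$;*

*(b) $\int|A[W_n^2]-V|\to0$;*

*(c) $\int\chi_n\left[g(W_n)-Eg(\sqrt V\mathcal N)\right]dx\to0$ for every bounded continuous $g$.*

**Proof.** Constants may now depend on $\eta$. Let $F_j$ be $\mathcal G_j$-measurable functions of $x$ with

$$\|F_j\|\le C,\qquad\|F_j-F_{j-1}\|\le CN^{-1/2}.$$

The variables $\int F_{j-1}X_j$ are martingale differences. They are bounded in modulus by the predictable quantities

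$$\nu_j=CN^{-1/2}\Big(\sum_{j\le|k|<j+\ell}\Big|\int F_{j-1}e_k\Big|^2\Big)^{1/2}.$$

Divide the indices $j$ into stretches of length $m=\lceil N^{1/3}\rceil$. Within a stretch, replace $F_{j-1}$ by its initial value. This changes each Fourier coefficient by at most $CmN^{-1/2}$. Bessel's inequality, applied in each stretch, then gives the deterministic bound

$$\sum_j\nu_j^2\le C\left(\frac1m+\frac{m^2}N\right)\le CN^{-1/3}.$$

The Azuma–Hoeffding exponential supermartingale, applied to real and imaginary parts, yields

$$P\Big[\Big|\sum_j\int F_{j-1}X_j\Big|>N^{-1/7}\Big]\le4\exp(-N^{1/21}/C). \tag{9}$$

This is summable in $n$, even after multiplication by $L$.

For (a), take $F_j=\Gamma_n/\|\Gamma_n\|$, or zero if $\Gamma_n=0$.

For (b), take $F_j=1_B\sum_{l\le j}X_l$ for each cell $B$. These functions have bounded norms by Parseval's identity, and

$$2\sum_j\int F_{j-1}X_j=\int_B\Big(W_n^2-\sum_jX_j^2\Big).$$

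Summing over cells gives $\int|A[W_n^2-\sum_jX_j^2]|\le2LN^{-1/7}$ eventually. Since $\sum_jX_j^2\to V$ and $A[V]\to V$ in $L^1$, (b) follows.

For (c), fix a rational $\lambda$ and let $\Pi_j=\prod_{l\le j}(1+\mathrm i\lambda X_l)$. Since $|X_l|\le CN^{-1/2}$ and $J=O(N)$, the $\Pi_j$ are uniformly bounded, and

$$\Pi_J=\exp\Big(\mathrm i\lambda W_n+\tfrac12\lambda^2\sum_jX_j^2+O(N^{-1/2})\Big).$$

Apply (9) with $F_j=\chi_ne^{-\lambda^2V/2}\Pi_j$. As $\Pi_J-1=\mathrm i\lambda\sum_j\Pi_{j-1}X_j$, we get

$$\int\chi_ne^{-\lambda^2V/2}(\Pi_J-1)\to0.$$

Together with $\sum_jX_j^2\to V$, this proves (c) for $g(t)=e^{\mathrm i\lambda t}$. A bounded continuous $g$ can be approximated on any compact interval by combinations of these functions that are bounded by $\sup|g|+1$. Since $\|W_n\|$ and $V$ are bounded, (c) follows. ■

**Proof of Theorem 1.** Take $\psi=1$ and $\Gamma_n=(\tilde f-\hat f^G)/\delta_n$. By Lemmas 3 and 6, $(\tilde f-f)/\delta_n$ is within $C\eta+o_p(1)$ of $\Gamma_n+W_n$. By Lemma 7(a) and (b),

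$$\|\Gamma_n+W_n\|^2\ge\int V+\tfrac12\|\Gamma_n\|^2-o(1).$$

Hence, for almost every $f$ and with $C$ independent of $\eta$,

$$\left(\delta_n^{-1}\|\tilde f-f\|+C\eta+o_p(1)\right)^2\ge C^*-C\eta+\tfrac12\|\Gamma_n\|^2-o_p(1). \tag{10}$$

Let $\eta\to0$ along a sequence. ■

Taking $\tilde f=\hat f$ in (10) and using Theorem 2 shows that $\|\Gamma_n\|^2\le C\eta+o_p(1)$. With $Z_n=(\hat f-f)/\delta_n$, it follows that, for almost every $f$,

$$\|Z_n-SE^G\|+\|Z_n-W_n\|\le C\sqrt\eta+o_p(1). \tag{11}$$

**Proof of Theorem 3.** Let $\psi(u)=\kappa(h_0u)-1$. Lemma 2 gives

$$\delta_n^{-2}\|b_n\|^2\to2\sigma^2\int\psi^2u^{-2r}du\in(0,\infty).$$

Since $\|\hat b_n-b_n\|\le C\|\hat f-f\|$, part (i) follows from Lemma 1 and Theorem 2.

If $H_\mu>0$, then $M(s)>0$ for small $s$, by Lemma 1 and monotonicity. Since $\psi(u)=-1$ for large $u$, we get $\rho>0$.

Repeat the proof of Theorem 1 with this $\psi$ and with $\Gamma_n=(\tilde b_n-\hat b_n^G)/\delta_n$, where $\hat b_n^G$ is the bias computed from $\hat f^G$. This gives

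$$\delta_n^{-2}\|\tilde b_n-b_n\|^2\ge2\|\psi\varepsilon\|_{\mathcal H}^2-o_p(1).$$

By (11) and Lemma 2, $\delta_n^{-2}\|\hat b_n-b_n\|^2\to_p2\|\psi\varepsilon\|_{\mathcal H}^2$. Dividing by $\delta_n^{-2}\|b_n\|^2$ proves (ii). ■

**Lemma 8** *Let Assumption 1 hold. Let $f_{\bar N}$ be the Fourier series of $f$ truncated at $\bar N$, and put $\Delta=\hat f-f_{\bar N}$. Then $\|f-f_{\bar N}\|^2=o_p(\delta_n^2/L)$. With probability approaching one, $N/C\le\hat N\le CN$ and*

$$A[\Delta^2]+\frac{\delta_n^2}{CL}\le\hat s^2\le A[\Delta^2]+\frac{C\delta_n^2}L.$$

**Proof.** For large $T$, typicality places $n_1\sum_{T<k\le2T}|\theta_k|^2$ between constant multiples of $T(N/T)^{2r}$. By Chebyshev's inequality, with probability approaching one, the standardized noise energy in the same range lies in $[T/2,3T/2]$ for all powers of two $T\ge\sqrt N$. The triangle inequality then gives $N/C\le\hat N\le CN$. Consequently,

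$$\|f-f_{\bar N}\|^2=O_p(N^{3(1-2r)/2})=O_p(\delta_n^3),$$

and $\|\Delta\|=O_p(\delta_n)$ by Theorem 2.

Condition on the first two subsamples. Then $\check f-\hat f=\zeta-\Delta$, where $\zeta$ is a centered Gaussian function. Its pointwise variance is $2\bar N/n_3$, and its covariance operator is $n_3^{-1}$ times a projection of rank $2\bar N$. For any cell $B$,

$$\operatorname{Var}\int_B\zeta^2\le\frac{4\bar N}{n_3^2},\qquad\operatorname{Var}\int_B\zeta\Delta\le\frac{\|\Delta\|^2}{n_3}.$$

Summing over the $L$ cells gives

$$\sup_x\left|A[(\check f-\hat f)^2]-\frac{2\bar N}{n_3}-A[\Delta^2]\right|=O_p(\delta_n^2L^3N^{-1/4})=o_p(\delta_n^2/L).$$

Truncation at zero can only reduce this error. The added term $\hat N/(nL)$ is of exact order $\delta_n^2/L$. ■

**Proof of Theorem 4.** By Lemma 8, $\int|\delta_n^{-2}\hat s^2-A[Z_n^2]|\to_p0$. Moreover,

$$\int|A[Z_n^2]-A[W_n^2]|\le\|Z_n-W_n\|\,\|Z_n+W_n\|.$$

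Part (i) now follows from (11), Lemma 7(b) and $\int|V-v|\le C\eta$, on letting $\eta\to0$.

Next, $\int|\sqrt V-\sqrt v|\le C\sqrt\eta$. Thus (11) and Lemma 7(c) show that, for almost every $f$ and every bounded Lipschitz $g$,

$$\int\chi_n\left[g(Z_n)-Eg(\sqrt v\,\mathcal N)\right]dx\to_p0. \tag{12}$$

Let $B=\{v_1<v\le v_2\}$, with rational $0<v_1<v_2$. Apply (12) with the weights $\chi_n1_B$ and $1_B$. These are countably many sequences, so one null set serves for all.

Normal laws with variance at least $v_1$ have uniformly bounded densities. Hence, by Lipschitz approximation, (12) extends on $B$ to indicators of half-lines, with the approximation error controlled by the weight $1_B$.

By (i), $\hat s/\delta_n-\sqrt v\to0$ in measure. If $v_2/v_1$ is close to one, the events $t_n\le t$ and $Z_n\le t\sqrt{v_1}$ therefore differ only on a small fraction of $B$, up to $o_p(1)$. Likewise, $\Phi(t\sqrt{v_1/v})$ is close to $\Phi(t)$ on $B$. Finitely many disjoint sets of this kind exhaust $\mathcal V$ up to arbitrarily small measure, which proves (ii). ■

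**Proof of Corollary 1.** For (a), apply Theorem 4(ii) with $\chi_n=1_B$, for a countable family of sets that approximates every Borel subset of $\mathcal V$ in measure.

For (b), let $\lambda_n(x)$ be the ratio of lengths. The competing interval covers $f(x)$ exactly when $t_n(x)$ lies in a data-dependent interval of length $2z_{\alpha/2}\lambda_n(x)$. The standard normal probability of such an interval is at most $2\Phi(z_{\alpha/2}\lambda_n(x))-1$.

Enlarge this interval so that its endpoints lie on the grid $\{\Phi^{-1}(j/m):0\le j\le m\}$, which adds at most $2/m$ to its probability. For each pair of grid points, apply Theorem 4(ii) to the indicator of the set of $x\in B$ at which that pair occurs. Summing, and letting $m\to\infty$, bounds the fraction of $B$ covered by

$$\frac1{|B|}\int_B\left[2\Phi(z_{\alpha/2}\lambda_n)-1\right]dx+o_p(1).$$

Since $\Phi$ is concave and strictly increasing on $[0,\infty)$, Jensen's inequality gives (b).

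For (c), let $\chi_n(x)$ be the sign of $P[f(x)\in\hat{\mathcal C}(x)\mid\text{data}]-(1-\alpha)$. Apply Theorem 4(ii), take expectations over $f$ and the data, and use bounded convergence.

For (d), part (a) handles $\mathcal V$. On its complement, (12) with $g(t)=\min(|t|,1)$ shows that $Z_n\to0$ in measure. By Lemma 8, the added width is at least a constant multiple of $\delta_n$ with probability approaching one. ■

**Proof of Theorem 5.** The bound on $\|\hat s\|^2$ follows from Lemma 8 and Theorem 2.

Let $B$ be an interval. By Lemma 8, with probability approaching one, $\int_B\Delta^2/\hat s^2\le|B|+2/L$. The same lemma gives $\int(f-f_{\bar N})^2/\hat s^2=o_p(1)$. Hence $\int_Bt_n^2\le|B|+o_p(1)$, and Markov's inequality yields

$$|\{x\in B:|t_n(x)|>\alpha^{-1/2}\}|\le\alpha|B|+o_p(1).\qquad■$$
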